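# How Many Groups Does a Recommender Need? Exact Minimax Regret in a Sparse Poisson Rating Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommender systems pool sparse ratings through groups or latent factors. We determine what this pooling costs when the true preferences obey no structural model. Ratings arrive as Poisson counts. Their rates are bounded above and away from zero but may depend on the user, the item and the rating value, so missingness may be non-ignorable. The benchmark is an oracle that knows every rate up to a relabeling of users and items. We assume that the data are sparse and that the numbers of ratings per user and per item grow faster than the iterated logarithm of their total.

We find the minimax logarithmic regret per rating, up to a vanishing error. We do so over all rules, and over Bayes rules limited to given sublinear numbers of user groups, item groups and factors. The answer is the largest of four explicit terms. Bayesian co-clustering with uniform priors attains it, although we give no efficient algorithm. For $n$ users and $n$ items, each with information capacity $\gamma\log n$ and $\gamma>1/2$, the normalized minimax regret tends to $\{1-1/(2\gamma)\}^2$. Attaining it takes $n^{1-1/(4\gamma)}$ groups and $n^{1/2}$ factors, and both exponents are sharp among Bayes rules.

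**Key words:** co-clustering; compound decision; latent factor model; non-ignorable missingness; permutation oracle.

## 1 Introduction

A recommender system predicts how users will respond to items from a small fraction of the possible ratings. Users choose what to rate, so the missingness pattern itself carries information about their tastes. Because each record is short, information must be shared across users and across items.

Bi, Qu, Wang and Shen (2017) share it by adding group effects to a latent factor model. They prove a convergence rate, and bound from below the number of groups needed for group effects to matter at that rate. Gao, Lu, Ma and Zhou (2016) obtain minimax rates under block structure, and Chen, Niu, Xu and Zhu (2026) treat low-rank models with informative missingness. Such guarantees are useful when the truth is close to the working model. They leave open how much is lost by using a given number of groups and factors when preferences are arbitrary.

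Compound decision theory supplies a benchmark that needs no model: the best label-invariant rule tailored to the true parameters (Robbins, 1951; Hannan and Robbins, 1955; Han and Niles-Weed, 2024). These works concern sequences. Wang and Stephens (2021) and Wu, Weinstein and Blei (2025) develop empirical Bayes methods for matrices. Under logarithmic loss the problem is related to universal graph compression (Bhatt et al., 2020; Delgosha and Anantharam, 2021), where the data follow a block model or have a graph limit. Here the whole array may change arbitrarily with its size, and we know of no earlier determination of the minimax constant.

This paper gives that constant for sparse Poisson ratings, under Assumptions 1 and 2 below. Let $a$ and $b$ be the information capacities of one user's and one item's ratings, and put
$$g(x,y)=(1-x/a)_+\,(1-y/b)_+ .$$
For Bayes rules with $N$ user groups, $M$ item groups and $K$ factors, the normalized minimax regret is asymptotically
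$$\rho=\max\{\rho_0,\ g(\log N,0),\ g(0,\log M),\ g(\log K,\log K)\}.\tag{1}$$
The first term applies to every rule. With $n$ users, $m$ items and total exposure $\omega$, it equals
$$\rho_0=\max\{g(x,y):\ x+y=\log\omega,\ x\le\log n,\ y\le\log m\}.\tag{2}$$
Thus the cost of not knowing the population and the costs of the three restrictions combine by a maximum rather than a sum.

The main difficulty is the upper bound, since an arbitrary array need not resemble any block array. We handle it by removing informative users and items in an order that makes the oracle pay for identifying them.

Section 2 sets up the model and Section 3 describes the rule. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Background and Model Framework

### 2.1 Background

Ratings take values $r\in\{1,\dots,J\}$. User $u$ gives item $i$ the rating $r$ at rate $\theta_{uir}$ during a period of length $p$. We observe independent counts
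$$Y_{uir}\sim\text{Poisson}(p\,\theta_{uir}).$$
Write $\theta_{ui}=(\theta_{uir})_r$ and $\Theta=(\theta_{ui})$, and let $P_\Theta$ be the law of $Y$. A rate may be the product of the chance of holding an opinion and the chance of reporting it. Missingness may therefore depend on the rating itself.

Set $\omega=pnm$, which is the order of the total number of ratings. When $p$ is small, almost every pair is unrated and repeated ratings are rare.

**Assumption 1.** Every $\theta_{ui}$ lies in a fixed compact set $\Lambda\subset\mathbb B=[\eta,1]^J$, where $0<\eta<1$ and $\Lambda$ has at least two points.

Let $d(\theta,\theta')=\sum_r\{\theta_r\log(\theta_r/\theta'_r)-\theta_r+\theta'_r\}$. The capacity of $\Lambda$ is
$$c=\max_\mu\int d(\theta,\bar\theta_\mu)\,\mu(d\theta)>0,$$
where $\mu$ ranges over laws on $\Lambda$ and $\bar\theta_\mu$ is the mean of $\mu$. Let $\mu^*$ be a maximizer, with mean $\theta^*$. Differentiating toward a point mass gives
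$$d(\theta,\theta^*)\le c\ \text{ on }\Lambda,\qquad\text{with equality }\mu^*\text{-almost surely}.\tag{3}$$
The quantities in (1) are $a=cpm$ and $b=cpn$. We write $P_*$ for the law under which all rate vectors equal $\theta^*$.

### 2.2 Model Framework

Under logarithmic loss, a prediction rule is a probability law $Q$ for $Y$. It is a *Bayes rule* if $Q=\int P_{\Theta'}\,\Pi(d\Theta')$ for a prior $\Pi$ on $\mathbb B^{n\times m}$.

The *oracle* $\bar P_\Theta$ is the Bayes rule whose prior permutes the rows and columns of $\Theta$ uniformly at random. With $D$ denoting Kullback–Leibler divergence, define
$$\operatorname{Reg}(Q,\Theta)=D(\bar P_\Theta\|Q).$$
By (3), the constant rule $P_*$ has regret at most $c\omega$. We normalize regret by this amount.

To describe latent factors, fix a compact $Z\subset\mathbb R^q$ and a continuous link $\varphi$ from $Z$ onto $\mathbb B$. The identity on $\mathbb B$ is one choice. An array has *at most $K$ factors* if $\theta_{ui}=\varphi(z_{ui})$, where each of the $q$ coordinate matrices of $(z_{ui})$ has rank at most $K$.

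Let $\mathcal Q(N,M,K)$ consist of all Bayes rules whose prior is supported on arrays with at most $N$ distinct rows, $M$ distinct columns and $K$ factors. Each of $N,M,K$ is a positive integer or $\infty$. The value $\infty$ removes the restriction and makes the corresponding term of (1) zero. These restrictions apply to the rule only, not to the true array.

## 3 The General Method

Let $\Gamma$ be an $N'\times M'$ table with entries in $\mathbb B$. Its *block law* $B_\Gamma$ assigns each user a row and each item a column of $\Gamma$, independently and uniformly, and generates ratings at the resulting rates.

Define $Q_G$ as the following mixture of block laws.

1. Draw $(N',M')$ uniformly from the pairs with $N'\le\min(N,2n)$, $M'\le\min(M,2m)$ and $\min(N',M')\le K$.
2. Draw the entries of $\Gamma$ independently and uniformly from $\mathbb B$.

Then $Q_G\in\mathcal Q(N,M,K)$, and it does not depend on $\Lambda$ beyond $\eta$ and $J$. Bayesian averaging over block models was used for recommendation by Guimerà et al. (2012). Our contribution is the proof that a rule of this kind is minimax.

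In use, a Bayes rule reports at time $t$ the posterior mean $\hat\Theta(t)$ given the ratings so far. Let $\hat\Theta^o(t)$ be the oracle's posterior mean. Generate the data from a uniformly relabeled copy $\tilde\Theta$ of $\Theta$, and define the average excess squared error
$$\Delta=\frac1\omega\int_0^pE\big\{\|\hat\Theta(t)-\tilde\Theta\|_2^2-\|\hat\Theta^o(t)-\tilde\Theta\|_2^2\big\}\,dt .$$

**Lemma 1.** *Suppose Assumption 1 holds.*

*(i) If $Q$ is invariant under relabeling, then $\operatorname{Reg}(Q,\Theta)=D(P_\Theta\|Q)-D(P_\Theta\|\bar P_\Theta)$.*

*(ii) If $Q$ is a Bayes rule, then $2\eta\operatorname{Reg}(Q,\Theta)\le\omega\Delta\le2\operatorname{Reg}(Q,\Theta)$.*

Part (i) shows that the oracle is the best invariant rule for the given $\Theta$. Part (ii) transfers our bounds for Bayes rules to squared error, up to constants.

## 4 Theory

All limits are taken along a sequence of problems satisfying the following condition.

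**Assumption 2.** We have $p\to0$, $\omega\to\infty$ and $\min(pn,pm)/\log\log\omega\to\infty$. In addition, $N=o(n)$ or $N=\infty$; $M=o(m)$ or $M=\infty$; and $K=o(\min(n,m))$ or $K=\infty$.

Throughout, $C$ denotes constants depending only on $\Lambda$, $\eta$ and $J$. Terms $o(\cdot)$ are uniform over arrays, sub-arrays and rules.

For a set $S$ of users and a set $T$ of items, let $F_u$ be the law of user $u$'s ratings on $T$, and let $\bar F=|S|^{-1}\sum_{u\in S}F_u$. The *information* of $u$ in $S\times T$ is $D(F_u\|\bar F)$. The information of an item is defined symmetrically. Let $\bar P_{S,T}$ be the oracle law of the sub-array on $S\times T$.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$. Let $S,T$ be nonempty and $x,y\ge0$. Suppose that in $S\times T$ at most $\delta n$ users have information above $x$, and at most $\delta m$ items have information above $y$. Put*
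$$L_1=\min\{\lceil e^{x+2\delta a}\rceil,|S|\},\qquad L_2=\min\{\lceil e^{y+2\delta b}\rceil,|T|\}.\tag{4}$$
*Then some mixture $B$ of $L_1\times L_2$ block laws on $S\times T$ satisfies $D(\bar P_{S,T}\|B)\le C\delta\omega+o(\omega)$.*

Lemma 2 approximates the law of the data. The array itself may be far from every array with so few blocks.

**Theorem 1.** *Under Assumptions 1 and 2, with $\rho$ given by (1),*
$$\sup_{\Theta\in\Lambda^{n\times m}}\operatorname{Reg}(Q_G,\Theta)\le c\omega\{\rho+o(1)\}.$$

The proof removes the most informative users or items until Lemma 2 yields an affordable table. It predicts the removed entries by $\theta^*$, and offsets this loss against the oracle's cost of identifying the removed users and items.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) Every probability law $Q$ satisfies $\sup_\Theta\operatorname{Reg}(Q,\Theta)\ge c\omega\{\rho_0-o(1)\}$.*

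*(ii) Every $Q\in\mathcal Q(N,M,K)$ satisfies $\sup_\Theta\operatorname{Reg}(Q,\Theta)\ge c\omega\{\rho-o(1)\}$. This remains true if $\varphi$ maps into, rather than onto, $\mathbb B$.*

The least favorable arrays contain "niche" and "mainstream" users and items. The oracle identifies niche users from their ratings of mainstream items, and niche items from mainstream users. It then predicts the niche-by-niche block, which the rule either cannot learn or cannot represent. That block occupies a fraction $g(x,y)$ of the array.

Part (ii) covers exponential-family ratings whose bounded natural parameter has rank $K$, as in the group-specific model of Bi et al. (2017). For fixed $K$ it gives $\rho\to1$. In the worst case, no prior on such a model improves to first order on the constant rule.

**Corollary 1.** *Under Assumptions 1 and 2,*
$$\inf_{Q\in\mathcal Q(N,M,K)}\sup_\Theta\frac{\operatorname{Reg}(Q,\Theta)}{c\omega}=\rho+o(1),\qquad \inf_{\text{all }Q}\sup_\Theta\frac{\operatorname{Reg}(Q,\Theta)}{c\omega}=\rho_0+o(1).$$
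*Moreover, let $\Theta\in\Lambda^{n\times m}$ have any law invariant under row and column permutations, and let $P$ be the resulting law of $Y$. Then $D(P\|Q_G)\le c\omega\{\rho+o(1)\}$.*

The last statement compares $Q_G$ with the Bayes rule of any latent variable model with i.i.d. users and i.i.d. items, whatever its dimension or smoothness. The next corollary gives the required numbers of groups and factors for square arrays.

**Corollary 2.** *Suppose Assumption 1 holds. Let $m=n$ and $cpn=\gamma\log n$, with $\gamma>0$ fixed. Let $N=M=\lceil n^\nu\rceil$ and $K=\lceil n^\kappa\rceil$, where $\nu,\kappa\in[0,1)\cup\{\infty\}$. The normalized minimax regret over $\mathcal Q(N,M,K)$ converges to*
$$\max\Big\{\Big(1-\frac1{2\gamma}\Big)_+^2,\ \Big(1-\frac\nu\gamma\Big)_+,\ \Big(1-\frac\kappa\gamma\Big)_+^2\Big\}.$$
*This equals the unrestricted limit if and only if*
$$\kappa\ge\min(\gamma,1/2)\quad\text{and}\quad \nu\ge\begin{cases}\gamma,&\gamma\le1/2,\\ 1-1/(4\gamma),&\gamma>1/2.\end{cases}$$

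For example, at $\gamma=1$ the normalized minimax regret is $1/4$. The sharp exponents for attaining it are $3/4$ for the number of groups and $1/2$ for the number of factors.

## 5 Discussion

Grouping is asymptotically minimax even when the population has no groups, provided the number of groups may be large. Formula (1) gives the first-order price of any smaller budget allowed by Assumption 2.

The results have three limitations. First, they are statistical: evaluating $Q_G$ directly involves a sum over all partitions. Second, the restricted lower bound concerns Bayes rules and does not cover plug-in estimators, although Theorem 2(i) covers every $Q$. Third, Assumption 1 lets activity levels differ only by a bounded factor. Finding the exact regret under heavy-tailed activity remains open.

## Appendix

Write $\|y\|$ for the $\ell_1$ norm, and $W(F,F')$ for the minimum of $E\|Y-Y'\|$ over couplings of $F$ and $F'$. Assumption 2 gives $a,b\to\infty$ and $(n+m)\log\log\omega=o(\omega)$.

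### Proof of Lemma 1

For invariant $Q$, the function $\log(\bar P_\Theta/Q)$ is invariant. It therefore has the same mean under $P_\Theta$ and $\bar P_\Theta$, which proves (i).

For (ii), follow the log likelihood ratio of $P_{\tilde\Theta}$ to $Q$ over time. It jumps by $\log(\tilde\theta_{uir}/\hat\theta_{uir})$ at a rating, and has derivative $\sum(\hat\theta_{uir}-\tilde\theta_{uir})$ between ratings. Taking expectations gives the known identity (Atar and Weissman, 2012)
$$D(P_{\tilde\Theta}\|Q)=\int_0^pE_{\tilde\Theta}\sum_{u,i}d(\tilde\theta_{ui},\hat\theta_{ui}(t))\,dt.$$
Subtract the same identity for the oracle and average over $\tilde\Theta$. The difference of the losses is affine in $\tilde\Theta$, whose conditional mean is $\hat\Theta^o(t)$. Hence
$$\operatorname{Reg}(Q,\Theta)=\int_0^pE\sum_{u,i} d(\hat\theta^o_{ui},\hat\theta_{ui})\,dt.$$
In the same way, $\omega\Delta=\int_0^pE\|\hat\Theta^o-\hat\Theta\|_2^2\,dt$. Finally, $2\eta\,d(\theta,\theta')\le\|\theta-\theta'\|_2^2\le2d(\theta,\theta')$ on $\mathbb B$. ∎

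### Proof of Lemma 2

By symmetry, assume $n\le m$, so that $b\le a$.

*Step 1: Lipschitz bounds.* Let $F,F'$ be mixtures of Poisson laws with rates in $\mathbb B$ on the same set of pairs. Adding one rating multiplies $F/F'$ by a ratio of two posterior means. Thus $\log(F/F')$ is $\log(1/\eta)$-Lipschitz. Its mean under $F'$ is nonpositive, so
$$D(F\|F')\le C\,W(F,F').\tag{5}$$
This argument follows Polyanskiy and Wu (2016). The Poisson Poincaré inequality $\operatorname{Var}f(Y)\le\sum_jEY_j\,E\{f(Y+e_j)-f(Y)\}^2$ also gives
$$\operatorname{Var}_{F_u}\log(F_u/\bar F)\le Ca.\tag{6}$$
The same bound holds for items, with $b$ in place of $a$.

*Step 2: grouping the users.* Let $\iota=\log(F_u/\bar F)(Y)$, where $u$ is uniform on $S$ and $Y\sim F_u$. Let $R$ be a uniform sample of size $L$ from $S$, with or without replacement, and let $\bar F_R$ be the average of its laws. For every $z$,
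$$E\operatorname{TV}(\bar F_R,\bar F)\le\Pr(\iota>z)+\tfrac12(e^z/L)^{1/2}.\tag{7}$$
This is the soft covering bound (Wyner, 1975; Han and Verdú, 1993). To prove it, split each $F_u$ according to whether $F_u>e^z\bar F$. The large part contributes at most $\Pr(\iota>z)$. At each outcome, the sample average of the small part has variance at most $e^z\bar F^2/L$. Summing the standard deviations gives (7).

By *grouping with $L$ groups* we mean drawing $R$ with replacement and letting each user independently adopt a uniform member of $R$. We claim that, for $L\le|S|$, replacing the uniform row permutation by grouping changes the law of the data by a $W$-distance of at most
$$C\,pm\,|S|\,\{\Pr(\iota>z)+(e^z/L)^{1/2}+(pm)^{-1/2}\}.\tag{8}$$

To see this, couple both laws with independent rows from $\bar F$. For grouping, use a maximal coupling of each row given $R$, and apply (7). For the permutation, reveal the row labels one at a time. Given the past, the next row has law $\bar F_{R'}$, where $R'$ is the set of unused labels. Couple it maximally with $\bar F$, and sum (7) over $|R'|=1,\dots,|S|$.

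In each case the expected number of unequal rows is at most $|S|\{\Pr(\iota>z)+(e^z/L)^{1/2}\}$. Each row total is stochastically dominated by $\text{Poisson}(Jpm)$. Two coupled rows therefore satisfy
$$E\|Y-Y'\|\le2Jpm\Pr(Y\ne Y')+2(Jpm)^{1/2},$$
which proves (8).

If $L_1=|S|$, keep the row permutation. Otherwise apply (8), conditionally on the column permutation, with $L=L_1$ and $z=x+\delta a$. By (6) and Chebyshev's inequality, $\Pr(\iota>z)\le\delta n/|S|+o(1)$. The cost is at most $C\delta\omega+o(\omega)$.

*Step 3: grouping the users preserves the items' information.* Suppose the users were grouped. Let $s_1,\dots,s_{L_1}$ be the sampled rows and $n_l$ the size of group $l$. Then
$$L_1\ge e^{2\delta a},\qquad E\sum_ln_l^2\le2n^2/L_1.$$
Put $w_s=\sum_ln_l1\{s_l=s\}$ and $|\theta|=\sum_r\theta_r$. For item $i$, let $X_{sr}$ count its ratings $r$ from users who adopted row $s$. Given the grouping, the item analogue of $\iota$ is
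$$\iota_i^w(X)=-\log\frac1{|T|}\sum_{j\in T}\exp\Big\{\sum_{s,r}X_{sr}\log\frac{\theta_{sjr}}{\theta_{sir}}-p\sum_sw_s(|\theta_{sj}|-|\theta_{si}|)\Big\}.$$
The original sub-array corresponds to $w\equiv1$. Given the group sizes, Hoeffding's lemma and the sub-Gaussian maximal inequality apply to the independent $s_l$. They yield
$$E\sup_{i,X}|\iota_i^w-\iota_i^1|\le2p\,E\max_{j}\Big|\sum_s(w_s-1)|\theta_{sj}|\Big|\le Cpn\sqrt{\frac{\log(2m)}{L_1}}=o(b).$$
The last step uses $a/\log\log\omega\to\infty$.

Next compare the laws of $X$. Given the group sizes, $X$ is a sum of independent count vectors, the $l$th having means $pn_l\theta_{sir}/|S|$. Replace each by a vector of independent Poisson counts with the same means. The sum then has exactly the law of $X$ under $w\equiv1$.

Both versions $V$ of the $l$th vector satisfy $E\|V\|(\|V\|-1)\le v^2$, where $v=Jpn_l$. Hence
$$\sum_j|\Pr(V=e_j)-EV_j|\le v^2,\qquad \Pr(\|V\|\ge2)\le v^2/2,$$
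and their total variation distance is at most $3v^2$. Summing over $l$ and averaging, the total error is at most $C(pn)^2/L_1\le Ca^2e^{-2\delta a}=o(1)$.

These two comparisons and (6) show that, for uniform $i\in T$,
$$\Pr\{\iota_i^w(X)>y+\delta b\}\le\delta m/|T|+o(1).\tag{9}$$
If the users were not grouped, (9) follows directly from (6).

*Step 4: grouping the items.* If $L_2<|T|$, apply the item version of (8) with $L=L_2$ and $z=y+\delta b$, conditionally on the users' rows. By (9), the average cost is at most $C\delta\omega+o(\omega)$. By (5), the resulting law $P'$ satisfies $D(\bar P_{S,T}\|P')\le C\delta\omega+o(\omega)$.

A side that was not grouped still carries a uniform permutation of $k$ labels, with $k=L_1$ or $k=L_2$. Its law is at most $k^k/k!\le e^k$ times that of independent uniform labels. Thus $P'\le e^{n+m}B$ for a mixture $B$ of $L_1\times L_2$ block laws. Since $n+m=o(\omega)$, the lemma follows. ∎

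### Proof of Theorem 1

Fix $\Theta$ and $0<\delta<\min(1/2,1-\eta)$.

*Step 1: peeling.* Start with $S$ and $T$ equal to all users and all items. Let $k$ and $l$ count the user batches and item batches removed so far.

If $|S|<\delta n$ or $|T|<\delta m$, stop. Otherwise let $x$ be the $\lceil\delta n\rceil$th largest user information in $S\times T$, and let $y$ be the $\lceil\delta m\rceil$th largest item information. Define $L_1,L_2$ by (4), and stop if
$$L_1L_2\le\delta^2\omega,\qquad2L_1\le N,\qquad2L_2\le M,\qquad2\min(L_1,L_2)\le K.\tag{10}$$

If we have not stopped, put
$$x'=x+3\delta a,\qquad y'=y+3\delta b,\qquad \xi=(1-x'/a)_+,\qquad\zeta=(1-y'/b)_+.$$
For all large problems,
$$\xi\zeta=g(x',y')\le\rho.\tag{11}$$
Indeed, $\log(2L_1)\le x'-\delta a/2$ and $\log(2L_2)\le y'-\delta b/2$. If one of the last three conditions in (10) fails, monotonicity of $g$ gives (11).

If the first condition fails, then
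$$\min(x',\log n)+\min(y',\log m)\ge\log\omega.$$
This holds because $p\le1$ when $x'\ge\log n$ and $y'\ge\log m$. In the other cases the left side is at least $\log(L_1L_2)+\delta\min(a,b)/2$, which exceeds $\log\omega$. Thus $(x',y')$ dominates a point of the set in (2), and $g(x',y')\le\rho_0$.

If $(k+1)\xi\le(l+1)\zeta$, remove the $\lceil\delta n\rceil$ most informative users and record a *charge* $\xi$. Otherwise remove the $\lceil\delta m\rceil$ most informative items and record a charge $\zeta$. Then repeat. The process ends with $k,l\le1/\delta$.

*Step 2: the total charge.* Let $\Phi(k,l)=2\{\rho(k+1)(l+1)\}^{1/2}$. At a user step, (11) gives $\xi^2\le\rho(l+1)/(k+1)$. Hence
$$\Phi(k+1,l)-\Phi(k,l)\ge\sqrt{\frac{\rho(l+1)}{k+2}}\ge\xi\sqrt{\frac{k+1}{k+2}}\ge\xi-\frac1{k+2}.$$
Item steps are symmetric. Let $\Sigma$ be the sum of the charges, and let $k,l$ now denote the final counts. Telescoping and the arithmetic–geometric mean inequality give
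$$\delta\Sigma\le\delta\Phi(k,l)+2\delta\log(1+1/\delta)\le\rho+\delta^2kl+C\delta\log(1/\delta).\tag{12}$$

*Step 3: what the oracle pays.* Call the final $S\times T$ the core. Let $\sigma$ and $\tau$ permute users and items, uniformly and independently within each batch and within the core. Let $P^\circ$ be the resulting law of $Y=(Y_{\rm core},Y_{\rm off})$.

The oracle is an average of relabelings of $P^\circ$, and $Q_G$ is invariant. By convexity, $\operatorname{Reg}(Q_G,\Theta)\le D(P^\circ\|Q_G)$.

Expand the mutual information $I(\sigma,\tau;Y_{\rm off}\mid Y_{\rm core})$ by the chain rule, in reverse order of removal. Consider a user batch $U$ removed from $S'\times T'$. Given $\tau$, its permutation and its ratings are independent of the other rows. Its term is therefore at least $I(\sigma_U;Y_{U\times T'}\mid\tau)$.

The map $\tau$ preserves $T'$, so after reordering columns the row laws are the $F_u$ of $S'\times T'$. Their permutation mixture over $U$ is at most $(|S'|^{|U|}/|U|!)\,\bar F^{\otimes|U|}$. The term is thus at least
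$$\sum_{u\in U}D(F_u\|\bar F)-\log\frac{n^{|U|}}{|U|!}\ \ge\ \delta nx-n\ \ge\ \delta c\omega(1-\xi-3\delta)-n.$$
Item batches are symmetric. Summing,
$$I(\sigma,\tau;Y_{\rm off}\mid Y_{\rm core})\ge c\omega\{\delta(k+l)-\delta\Sigma-6\delta\}-o(\omega).$$

There are $nm\{\delta(k+l)-\delta^2kl+o(1)\}$ pairs outside the core. By (3) and (12),
$$\begin{aligned}E\log\frac{P^\circ(Y_{\rm off}\mid Y_{\rm core})}{P_*(Y_{\rm off})}&\le cp\,(nm-|S||T|)-I(\sigma,\tau;Y_{\rm off}\mid Y_{\rm core})\\&\le c\omega\{\rho+C\delta\log(1/\delta)+o(1)\}.\end{aligned}\tag{13}$$

*Step 4: comparison with $Q_G$.* Suppose the process stopped through (10). Lemma 2 gives a law $B$ on the core, and we set $Q^\circ=B\otimes P_*$. Pad each table of $B$ with entries $\theta^*$ to size $2L_1\times2L_2$. With probability $2^{-n-m}$, exactly the core users and items receive the original labels. So $Q^\circ$ is at most $2^{n+m}$ times a mixture of block laws of this size, which $Q_G$ allows by (10).

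If the process stopped because $S$ or $T$ was small, take $Q^\circ=P_*$, which is a $1\times1$ block law. The core then contributes at most $c\delta\omega$, by (3).

In both cases the chain rule and (13) give
$$D(P^\circ\|Q^\circ)\le c\omega\{\rho+C\delta\log(1/\delta)+o(1)\}.$$

For any allowed $N'\times M'$ table $\Gamma$, restricting the prior to tables within $\delta$ of $\Gamma$ in every coordinate shows that
$$Q_G(y)\ge(4nm)^{-1}\delta^{JN'M'}\exp(-\delta\|y\|/\eta-\delta J\omega)\,B_\Gamma(y).$$
Our tables have $N'M'\le4\delta^2\omega$ for large problems, and $E\|Y\|\le J\omega$. Therefore $D(P^\circ\|Q_G)\le D(P^\circ\|Q^\circ)+C\delta\omega+o(\omega)$. Letting $\delta\downarrow0$ after the limit proves the theorem. ∎

### Proof of Theorem 2

Averaging $Q$ over relabelings preserves $\mathcal Q(N,M,K)$ and does not increase regret. We may therefore assume that $Q$ is invariant.

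It suffices to prove the lower bound $c\omega\{g(x,y)-o(1)\}$ in three cases:

- (a) $(x,y)$ belongs to the set in (2), and $Q$ is arbitrary.
- (b) $(x,y)=(\log N,0)$, with $N=o(n)$ and $Q\in\mathcal Q(N,M,K)$.
- (c) $x=y=\log K$, with $K=o(\min(n,m))$ and $Q\in\mathcal Q(N,M,K)$.

The case $(0,\log M)$ is symmetric to (b). We may assume $x<a$ and $y<b$, since otherwise $g(x,y)=0$.

*Step 1: construction.* Put
$$H=\lceil\log^2\omega\rceil,\qquad L_1=\lceil He^x\rceil,\qquad L_2=\lceil He^y\rceil.$$
Declare $\lfloor ny/b\rfloor$ users and $\lfloor mx/a\rfloor$ items mainstream, and divide each of these sets as evenly as possible among $H$ types. The remaining $n_1$ users and $m_1$ items are niche. They receive independent uniform types from separate sets of sizes $L_1$ and $L_2$.

Draw one independent entry from $\mu^*$ for each pair of types. This table defines a random $\Theta\in\Lambda^{n\times m}$. Let $Y_1$ collect the ratings of pairs with exactly one niche member, and $Y_2$ those of niche–niche pairs.

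A relabeled copy of $\Theta$ is determined by its types. The logarithm of the number of distinct copies is therefore at most $n_1x+m_1y+C(n+m)\log H$. This also bounds $D(P_\Theta\|\bar P_\Theta)$.

By (3), the divergence of $P_\Theta$ from $P_*$ on $(Y_1,Y_2)$ equals
$$cp\{n_1(m-m_1)+m_1(n-n_1)+n_1m_1\}\ge n_1x+m_1y+c\omega\,g(x,y)-o(\omega).$$
Lemma 1(i) and data processing now give
$$E\operatorname{Reg}(Q,\Theta)\ge c\omega\,g(x,y)-E\log\frac{Q(Y_1)}{P_*(Y_1)}-E\log\frac{Q(Y_2\mid Y_1)}{P_*(Y_2)}-o(\omega).\tag{14}$$
It remains to bound both expectations on the right by $o(\omega)$.

Write $\langle v,v'\rangle=\sum_rv_rv'_r/\theta_r^*$. On any set of pairs, the Poisson generating function gives
$$E_\Theta\,\frac{P_{\Theta'}}{P_*}=\exp\Big\{p\sum_{u,i}\langle\theta_{ui}-\theta^*,\theta'_{ui}-\theta^*\rangle\Big\}.\tag{15}$$
Suppose the pairs are split into cells, and each cell receives one independent draw from $\mu^*$. Let $h_j$ be $p$ times the size of cell $j$, and let $F_0$ be the resulting mixture. By (15) and Hoeffding's lemma,
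$$D(F_0\|P_*)\le\log E_{F_0}(F_0/P_*)\le C\sum_jh_j^2.\tag{16}$$

*Step 2: no rule gains on $Y_1$.* Given the table, the niche users' ratings of mainstream items are independent rows with law $\bar F=L_1^{-1}\sum_sF_s$. The laws $F_s$ are i.i.d., with mean $F_0$. The cells of $F_0$ satisfy
$$c\sum_j h_j\le x,\qquad \max_j h_j\le x/(cH)+p=o(1).$$

We use the relative entropy form of soft covering (Hayashi, 2006). With $Y\sim F_1$, symmetry and Jensen's inequality over $F_2,\dots,F_{L_1}$ give
$$\begin{aligned}E\,D(\bar F\|P_*)&\le E\log\Big\{\frac{F_1(Y)}{L_1P_*(Y)}+\frac{F_0(Y)}{P_*(Y)}\Big\}\\&\le\log2+E\Big(\log\frac{F_1(Y)}{L_1P_*(Y)}\Big)_++\log\{1+E_{F_0}(F_0/P_*)\}.\end{aligned}$$
Given $F_1$, the variable $\log(F_1/P_*)(Y)$ has mean $c\sum h_j\le\log L_1$ and variance at most $Ca$. Together with (16), this bounds the last display by $C\sqrt a+C\sum h_j^2=o(a)$.

The niche items' ratings from mainstream users are treated symmetrically. Given the table, they are independent of the rows just considered. Hence
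$$E\log\frac{Q(Y_1)}{P_*(Y_1)}\le E\,D(P_{Y_1\mid\text{table}}\|P_*)\le n\,o(a)+m\,o(b)=o(\omega).$$

*Step 3: the block $Y_2$ in case (a).* Let $n_s$ and $m_j$ be the numbers of niche users and items of types $s$ and $j$. Put $\bar n=\min(n,L_1)$ and $\bar m=\min(m,L_2)$. Then
$$E\sum_{s,j}n_s^2m_j^2\le(n+n^2/L_1)(m+m^2/L_2)\le\frac{4n^2m^2}{\bar n\bar m}.\tag{17}$$

Given the types and $Y_1$, the niche–niche table is still i.i.d. from $\mu^*$. By (16) and (17), the last expectation in (14) is at most $C\omega^2/(\bar n\bar m)$. In case (a) we have $n\ge e^x$, $m\ge e^y$ and $e^{x+y}=\omega$. Hence $\bar n\bar m\ge\omega\min(H,1/p)$, and the bound is $o(\omega)$.

*Step 4: the block $Y_2$ in cases (b) and (c).* Now $Q(\cdot\mid Y_1)$ is a mixture over restricted arrays $\Theta'$. Also, $Y_2$ is independent of $Y_1$ given $\Theta$. By Jensen's inequality and (15), the last expectation in (14) is at most
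$$p\,E\sup_{\Theta'}\sum_{u,i\ \text{niche}}\langle\theta_{ui}-\theta^*,\theta'_{ui}-\theta^*\rangle.\tag{18}$$

Choose one uniformly random representative of each occupied type. The sum in (18) is the expectation of the corresponding sum over representatives, weighted by $n_sm_j$. The restrictions pass to sub-arrays. We may therefore take the supremum of this weighted sum over restricted arrays of size at most $\bar n\times\bar m$.

For each fixed $\epsilon>0$, these arrays have a sup-norm $\epsilon$-net whose log cardinality $\mathcal E$ is $o(\bar n\bar m)$. We check this in the two cases.

In case (b),
$$\mathcal E\le\bar n\log N+JN\bar m\log(1+1/\epsilon).$$
Here $N=o(\bar n)$, and $\log N\le\min(cpm,\log\omega)=o(\bar m)$.

In case (c), we count sign patterns, as in Srebro, Alon and Jaakkola (2004). By Warren's (1968) theorem, in the form given by Goldberg and Jerrum (1995), $s$ quadratic polynomials in $v\le s$ variables have at most $(16es/v)^v$ sign patterns, zeros included. Since $\varphi$ is uniformly continuous, comparing the coordinates of $z_{ui}$ with finitely many thresholds determines $\theta'_{ui}$ within $\epsilon$. These comparisons involve $s\asymp\bar n\bar m$ quadratics in $v=qK(\bar n+\bar m)$ factor coordinates. Since $K=o(\min(\bar n,\bar m))$, we get $\mathcal E\le v\log(16es/v)=o(\bar n\bar m)$.

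Given the types, each net point yields a sum of independent centered terms bounded by $Cn_sm_j$. The sub-Gaussian maximal inequality and (17) bound (18) by
$$C\omega\{\epsilon+(\mathcal E/\bar n\bar m)^{1/2}\}=C\epsilon\omega+o(\omega).$$
Let $\epsilon\downarrow0$. Then (14) proves the theorem, and surjectivity of $\varphi$ was not used. ∎

### Proof of Corollary 1

The first identity combines Theorems 1 and 2(ii). The second combines Theorem 1, with $N=M=K=\infty$, and Theorem 2(i). For an invariant law of $\Theta$ we have $P=E\bar P_\Theta$, so the last claim follows from Theorem 1 by convexity. ∎

### Proof of Corollary 2

Assumption 2 holds, with $a=b=\gamma\log n$ and $\log\omega=(1+o(1))\log n$. The maximum in (2) is attained at $x=y$. Thus $\rho_0\to\{1-1/(2\gamma)\}_+^2$, and Corollary 1 gives the stated limit.

The third term is at most the first exactly when $\kappa\ge\min(\gamma,1/2)$. The second is at most the first exactly when $\nu\ge\gamma[1-\{1-1/(2\gamma)\}_+^2]$, which is the stated condition. ∎
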